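# Optimal Rates for Kernel Regression via Randomized Histograms with Learned Splits

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The probability that two points share a cell of a random partition is a kernel. The associated regression estimate is called a Kernel based Random Forest (KeRF). Ruhi (2018) computed this kernel for splits drawn from a general distribution and examined how the bias depends on that distribution. We determine what can be gained when the law of an axis-aligned histogram is learned from an independent sample.

We assume that the covariates have a density on $[0,1]^d$ bounded away from zero and infinity, that the noise has bounded variance, and that the regression function lies in a known Hölder ball of smoothness $\beta>2$. The dimension is fixed. For an open and dense set of regression functions, a KeRF matches the risk of any given estimator, up to a constant factor and an additive term $n^{-1+o(1)}$, both depending on the function. Uniformly over the ball, the best possible risk of such a KeRF is $n^{-\min\{2\beta/(2\beta+d),\,5/(d+4)\}+o(1)}$. For uniform covariates we also give an explicit kernel, independent of the data, that estimates linear functions at the rate $(\log n)^d/n$.

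*Keywords:* Random Forest, Kernel Methods, Bias, Minimax Rates.

# 1 Introduction

A randomized histogram cuts the covariate space at random places. Pooling the observations that share a cell with a query point, over many such histograms, gives a kernel estimate with nonnegative weights. The only thing to choose is the distribution of the splits. This paper studies how accurate the estimate can become when that distribution is chosen well.

## 1.1 Framework

### 1.1.1 Notations and definitions

Let $(X,Y)\in[0,1]^d\times\mathbb R$, let $\mu$ be the law of $X$, and let $r(x)=\mathbb E[Y\mid X=x]$. We observe three independent samples $\mathcal D,\mathcal D',\mathcal D''$, each of size $n\ge3$, and write $\mathcal D=\{(X_i,Y_i)\}$.

A *box* is a product of intervals, and $|A|$ is the volume of $A$. Boundaries of boxes have measure zero and are ignored. The norm $\|\cdot\|$ is that of $L^2([0,1]^d)$.

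Consider a random partition into boxes, and let $A(x,\Theta)$ be the cell of $x$. The *connection function* and the KeRF estimate are

$$K(x,z)=\mathbb P_\Theta[z\in A(x,\Theta)],\qquad r_n(x)=\frac{\sum_{i=1}^nY_iK(x,X_i)}{\sum_{i=1}^nK(x,X_i)},\tag{1.1}$$

with $0/0=0$. We call the KeRF *honest* if the law of the partition is a function of $\mathcal D'$ and $\mathcal D''$ only. Given these two samples, it is a purely random forest.

Let $p=\lceil\beta\rceil-1$. The Hölder ball $\mathcal H(\beta,L)$ consists of the functions whose derivatives of orders $0,\dots,p$ are bounded by $L$, and whose derivatives of order $p$ are $(\beta-p)$-Hölder with constant $L$.

**Assumptions (A1):**

- $X$ has a density $f$ with $1/\kappa\le f\le\kappa$ on $[0,1]^d$, for a known $\kappa\geq 1$.
- $|r|\le L$ and $\mathrm{Var}[Y\mid X]\le\sigma^2$, where $\sigma>0$.

Constants $c,C$ may change from line to line and may depend on $d,\kappa,\sigma,L,\beta$. Further dependence is indicated. An honest KeRF is either zero or a convex combination of the $Y_i$, so

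$$\mathbb E\big[(r_n(x)-r(x))^2\mid X_1,\dots,X_n,\mathcal D',\mathcal D''\big]\le4L^2+\sigma^2.\tag{1.2}$$

## 1.2 Earlier work on KeRF and its limitations

The link between forests and kernels goes back to Breiman (2000). Scornet (2016) defined KeRF and bounded its risk for centred and uniform forests. Ruhi (2018) showed that $m$ independent splits with distribution function $G$ give the kernel $(1-|G(x)-G(z)|)^m$. Section 3.3 of that thesis asks how the order of the bias depends on $G$, and this question is our starting point.

For forests that average responses, the known guarantees stop at second order. Arlot and Genuer (2014) and Mourtada, Gaïffas and Scornet (2020) obtain the rate $n^{-4/(d+4)}$ away from the boundary for particular purely random forests, the former with $d=1$. Higher orders have been reached by changing the estimate. Cattaneo, Klusowski and Underwood (2023) combine forests with coefficients of both signs, and Zhang, Ji and Bradic (2024) fit polynomials in the leaves.

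Tan, Agarwal and Yu (2022) proved a negative result for a single honest axis-aligned tree with cells of mass at least $1/n$. Its risk is at least of order $n^{-2/(d+2)}$ for a linear function of $d$ relevant variables, even if an oracle chooses the partition. They attribute this to averaging within leaves, which ignores global structure. We show that this limitation does not carry over to pooled leaves.

Some of our ideas have precedents. In density estimation, a pilot is used to reduce the bias of a nonnegative kernel by Abramson (1982) and Ruppert and Cline (1994). Doosti and Hall (2016) perturb a nonnegative estimate so that it imitates a more accurate one. Our ordering of boxes, in which earlier ones hide later ones, resembles the dead leaves model of Matheron (1968).

## 1.3 Outline of the paper

Put $\lambda_n=\sqrt{\log n\,\log\log n}$. There are two main results, both under (A1) and for $\beta>2$.

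- **Generic functions (Theorem 4.3).** There is an open and dense set $\mathcal G\subset C^2([0,1]^d)$ with the following property. Every estimator $\tilde r_n$ based on $\mathcal D'$ can be converted into an honest KeRF such that, for all $r\in\mathcal G\cap\mathcal H(\beta,L)$,
$$\mathbb E\|r_n-r\|^2\le C_r\,\mathbb E\|\tilde r_n-r\|^2+e^{C_r\lambda_n}/n.$$
- **Worst case (Theorem 4.6).** The smallest maximal risk of an honest KeRF over $\mathcal H(\beta,L)$ is
$$n^{-\min\{2\beta/(2\beta+d),\ 5/(d+4)\}+o(1)}.$$

Chapter 2 gives an explicit kernel for linear functions. Chapter 3 builds a kernel from a general pilot estimate and bounds its risk by a combinatorial cost. Chapter 4 estimates this cost and proves the two theorems.

# 2 Kernel for Uniform covariates

In this chapter we introduce the histograms used throughout. We then treat a case in which nothing has to be learned.

## 2.1 Histograms with one large cell

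Let $A=I_1\times\dots\times I_d$ be a box. Split coordinate $j$ at the endpoints of $I_j$ and at all multiples of $n^{-2}$ outside $I_j$. Call the resulting grid $\Pi_A$. It has $A$ as one of its cells.

**Lemma 2.1.** *Assume (A1) and fix $x$. Outside an event that depends only on $X_1,\dots,X_n$ and has probability at most $2d\kappa/n$, the following holds. For every random box $A$, the connection function of $\Pi_A$ satisfies*
$$K(x,X_i)=\mathbb P_A[x\in A,\ X_i\in A],\qquad i=1,\dots,n.$$

*Proof.* Exclude the event that a coordinate of some $X_i$ is within $n^{-2}$ of the same coordinate of $x$. If $x\in A$, its cell is $A$. Otherwise its cell has a side of length at most $n^{-2}$, and so contains no observation. □

## 2.2 Expression for the kernel and its risk

Let $\pi_n$ be the following measure on intervals. It gives mass $3$ to $[0,1]$, and density $3t^{-4}$ to each of $[0,t]$ and $[1-t,1]$, for $1/n\le t\le1$. If $1/n\le u\le1-1/n$, the mass of the intervals containing both $u$ and $v$ is

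$$k(u,v)=1+\frac1{\max(u,v)^3}+\frac1{(1-\min(u,v))^3}.\tag{2.1}$$

**Theorem 2.2.** *Draw the sides of $A$ independently from the normalized measure $\pi_n$, and let $r_n$ be the KeRF of $\Pi_A$. Assume (A1), with $X$ uniform and $r$ affine in each coordinate separately. Then*
$$\mathbb E\|r_n-r\|^2\le C(\log n)^d/n.$$

*Proof.* Integrating the three terms of (2.1) gives
$$\int_0^1(v-u)k(u,v)\,dv=\Big(\frac12-u\Big)+\Big(\frac u2-1\Big)+\frac{1+u}2=0.$$
Fix $x\in[1/n,1-1/n]^d$. Let $K_x$ be the probability density proportional to $z\mapsto\prod_jk(x_j,z_j)$. Under $K_x$ the coordinates are independent with means $x_j$, so $\int rK_x=r(x)$.

Each of our intervals that contains $u$ has length at least $\min(u,1-u)$. Hence $K_x\le1/V$, where $V=\prod_j\min(x_j,1-x_j)$. The averages
$$\frac1n\sum_i(Y_i-r(x))K_x(X_i)\qquad\text{and}\qquad\frac1n\sum_iK_x(X_i)$$
therefore have means $0$ and $1$, and variances at most $C/(nV)$.

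Outside the event of Lemma 2.1, their ratio is $r_n(x)-r(x)$. We use (1.2) on that event, and also when the second average is below $1/2$, which has probability at most $C/(nV)$. This gives $\mathbb E(r_n(x)-r(x))^2\le C/(nV)$. Now integrate over $x$, using (1.2) on the remaining set of volume at most $2d/n$. □

# 3 Kernel for a General regression function

We now construct a law of splits whose KeRF nearly reproduces a given function $g$. We call $g$ a *pilot* if it is $C^1$ up to the boundary on each cell of some rational grid, with $|g|\le L$ and $|\partial_jg|\le L$ for all $j$.

## 3.1 Expression for the connection function

For a box $Q$ inside one of these cells, with side lengths $\ell_1,\dots,\ell_d$, put
$$\omega_j(Q)=\ell_j\sup_Q|\partial_jg|,\qquad\omega(Q)=\max_j\omega_j(Q),\qquad W(Q)=n\,\omega(Q)^2|Q|.$$
These quantities do not increase on passing to a sub-box. The *$j$-caps* of $Q$ of length $\tau<\ell_j/2$ are the two boxes obtained by keeping only the first, or only the last, $\tau$ units of its $j$-th side.

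**Definition 3.1.** A *plan* for a box $Q$ with rational endpoints is a finite recursive sequence of the following moves.

- **Stop.** This is allowed if $W(Q)\le1$. It costs $1$.
- **Cut.** Divide $Q$ into finitely many rational boxes and give a plan for each. The division is free.
- **Hollow.** Choose $j$, a rational $\tau<\ell_j/2$ and an integer $H\ge1$ such that
$$\tau\inf_Q|\partial_jg|\ge\omega(Q)/H>0,\tag{3.1}$$
and give a plan for each $j$-cap of length $\tau$. This move costs $H^d$. The part between the caps needs no further treatment.

Let $\Gamma_n(g,Q)$ be the least total cost of a plan, and let $\Gamma_n(g)=\Gamma_n(g,[0,1]^d)$.

A plan always exists, because we can cut finely and stop. There are countably many plans, so a cheapest one can be selected measurably.

The next lemma is the mechanism that removes the bias between the caps.

**Lemma 3.2.** *Let $g_1\le\dots\le g_n$ and $y_i^-<g_i<y_i^+$. There are weights $\nu_i^\pm\ge0$, with $\nu_1^+>0$, such that for every $i$*
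$$\sum_{s\le i}\nu_s^+(y_s^+-g_i)+\sum_{s\ge i}\nu_s^-(y_s^--g_i)=0.$$

*Proof.* Set
$$\nu_1^+=\frac1{y_1^+-g_1},\qquad\nu_i^+=\frac{g_i-g_{i-1}}{y_i^+-g_i}\sum_{s<i}\nu_s^+.$$
The first sum equals $1$ for $i=1$ and does not change from $i-1$ to $i$. The mirror recursion, started at $i=n$, makes the second sum equal to $-1$. □

Write $\bar g_A$ for the $\mu$-average of $g$ on $A$. A *layer* consists of a set, called its *target*, and at most $2n$ boxes with weights $\nu_A\ge0$. Copies of a box in different layers are regarded as distinct.

**Lemma 3.3.** *Assume (A1). Let $\hat g_A$ be arbitrary numbers indexed by boxes. There is a finite ordered list of layers whose targets partition the cube, with the properties below. Here the layer of $x$ is the one whose target contains $x$, and $v(x)$ is the smallest volume of a box in that layer.*

*(i) No box of a layer meets the target of a later layer.*

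*(ii) On the layer of $x$, the probability weights $w_A^0\propto\nu_A\mathbb 1_{x\in A}$ are well defined, and*
$$\Big|\sum_Aw_A^0\bar g_A-g(x)\Big|\le\max_A|\hat g_A-\bar g_A|+\frac C{\sqrt{nv(x)}}.$$

*(iii) $\int v(x)^{-1}dx\le C\,\Gamma_n(g)(\log n)^{d-1}$.*

*The targets and boxes depend only on $g,n,\kappa$. The weights depend in addition only on the numbers $\hat g_A$.*

*Proof.* Take a cheapest plan. A stop at $Q$ gives one layer, with target $Q$ and the single box $Q$ of weight $1$. It satisfies (ii), because $|\bar g_Q-g(x)|\le d\,\omega(Q)\le d/\sqrt{n|Q|}$. It contributes $1$ to the integral in (iii).

**The layers of a hollowing.** Suppose that $Q=[a,b)\times B$ is hollowed in direction $1$. After changing the signs of $g$ and $\hat g$ if necessary, $\zeta:=\inf_Q\partial_1g>0$. Divide each side of $B$ into $M=\lceil2d\kappa^2H\rceil$ equal parts, and treat each resulting box $B'$ separately.

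Divide each side of $B'$ into $n$ equal parts. Index the small boxes $P_k$ by $k=(k_2,\dots,k_d)\in\{1,\dots,n\}^{d-1}$, and let $z_k$ be the centre of $P_k$. With the coordinatewise order, put
$$B_k=\bigcup_{k'\le k}P_{k'}.$$
This is a box of volume $k_2\cdots k_d|P_k|$. When $d=1$, these transversal factors are absent.

Let $a+\tau=t_0<\dots<t_n=b-\tau$ be equally spaced. Layer $k$ has target $[t_0,t_n)\times P_k$ and boxes
$$A_i^+=[t_{i-1},b)\times B_k,\qquad A_i^-=[a,t_i)\times B_k,\qquad i=1,\dots,n.$$

**Property (i).** List the layers coming from the plans for the two caps first. Then list the layers $k$ in increasing order of $k_2+\dots+k_d$. The boxes coming from a cap stay inside that cap. The boxes of layer $k$ lie in the union of the caps and the targets with $k'\le k$. Different boxes $B'$, and different pieces of a cut, are disjoint. This proves (i).

**Property (ii).** By (3.1), changing the last $d-1$ coordinates within $B'$ changes $g$ by at most
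$$d\,\omega(Q)/M\le\tau\zeta/(2\kappa^2).$$
Thus, for $x\in A_i^+$,
$$g(x)\ge g(t_{i-1},z_k)+\zeta(x_1-t_{i-1})-\tau\zeta/(2\kappa^2).$$
The $\mu$-average of $x_1-t_{i-1}$ on $A_i^+$ is at least $\tau/(2\kappa^2)$. Put $g_i=g(t_i,z_k)$, which increases with $i$. We obtain the first of the following bounds, and the second follows symmetrically:
$$\bar g_{A_i^+}\ge g_i-L/n,\qquad\bar g_{A_i^-}\le g_i.$$
Define
$$y_i^+=\max(\hat g_{A_i^+},\,g_i+1/n),\qquad y_i^-=\min(\hat g_{A_i^-},\,g_i-1/n).$$
Then
$$|y_i^\pm-\bar g_{A_i^\pm}|\le|\hat g_{A_i^\pm}-\bar g_{A_i^\pm}|+(L+1)/n.$$

Give $A_i^\pm$ the weight $\nu_i^\pm$ of Lemma 3.2. A point $x\in[t_{i-1},t_i)\times P_k$ belongs to $A_s^+$ exactly when $s\le i$, and to $A_s^-$ exactly when $s\ge i$. The $w^0$-average of the numbers $y_s^\pm$ is therefore exactly $g_i$. Since $|g_i-g(x)|\le dL/n$, (ii) follows.

**Property (iii).** Every box of layer $k$ has volume at least $\tau|B_k|$. Also, (3.1) implies $(b-a)/\tau\le H$. So the hollowing contributes at most
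$$M^{d-1}H\sum_k\frac1{k_2\cdots k_d}\le CH^d(\log n)^{d-1}$$
to the integral. Summing over the moves gives (iii). □

We can now define the kernel. Let $N_A$ and $N_A''$ be the numbers of covariates of $\mathcal D$ and $\mathcal D''$ in $A$. Let $\hat g_A$ be the average of $g$ over the covariates of $\mathcal D''$ in $A$, or $0$ if there are none.

Apply Lemma 3.3. Working from the last layer to the first, multiply the weights of each layer by a positive constant so that

$$\text{each positive weight is at least }n^2\text{ times the total weight of all later layers.}\tag{3.2}$$

This leaves (ii) unchanged. Finally, draw the histogram $\Pi_A$ with probability proportional to $\nu_A/\max(N_A'',1)$. Outside the event of Lemma 2.1,

$$K(x,X_i)\ \propto\ \sum_A\frac{\nu_A}{\max(N_A'',1)}\,\mathbb 1_{x\in A}\mathbb 1_{X_i\in A}.\tag{3.3}$$

## 3.2 Asymptotic behavior of $r_n$

**Theorem 3.4.** *Assume (A1), and let $g$ be a pilot computed from $\mathcal D'$. The honest KeRF just defined satisfies*
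$$\mathbb E\big[\|r_n-r\|^2\mid\mathcal D'\big]\le C\|g-r\|^2+C\min\Big\{1,\ \frac{\Gamma_n(g)(\log n)^d}n\Big\}.$$

*Proof.* Condition on $\mathcal D'$, so that all boxes are fixed. Let $\mathcal M\phi(x)$ be the supremum of the Lebesgue averages of $|\phi|$ over boxes containing $x$. By the strong maximal theorem, $\|\mathcal M\phi\|\le C\|\phi\|$ (Jessen, Marcinkiewicz, & Zygmund, 1935). In view of Lemma 3.3(iii) and (1.2), it suffices to prove

$$\mathbb E(r_n(x)-r(x))^2\le C\Big(\frac{\log n}{nv(x)}+\mathcal M(r-g)(x)^2+(r(x)-g(x))^2\Big).\tag{3.4}$$

Put $\delta=C_0\sqrt{\log n/(nv(x))}$, with $C_0$ large. If $\delta>1/2$, then (3.4) follows from (1.2).

Suppose that $\delta\le1/2$. For a box $A$ in the layer of $x$ and $\phi\in\{1,g,r\}$, Bernstein's inequality gives

$$\Big|\sum_i\phi(X_i)\mathbb 1_{X_i\in A}-n\int_A\phi\,d\mu\Big|\le\delta n\mu(A)\tag{3.5}$$

except with probability at most $2e^{-c\delta^2n\mu(A)}\le2n^{-2}$. The same holds for the covariates of $\mathcal D''$. The layer has at most $2n$ boxes, so all these inequalities and (3.3) hold with probability at least $1-C/n$. By (1.2), the complementary event contributes at most $C/n$ to the risk.

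On the good event,
$$r_n(x)=\sum_Aw_A\bar Y_A,\qquad w_A\propto\nu_A\mathbb 1_{x\in A}\frac{N_A}{\max(N_A'',1)},\qquad\sum_Aw_A=1,$$
where $\bar Y_A$ is the mean response of $\mathcal D$ in $A$.

Earlier layers have no weight, by Lemma 3.3(i). In the layer of $x$, the ratios $N_A/N_A''$ are $1+O(\delta)$ and at least $1/3$. By (3.2), later layers have total weight at most $3/n$. Hence $\sum_A|w_A-w_A^0|\le C\delta$, where $w^0$ is extended by zero.

By (3.5), the mean of $r_n(x)$ given all the covariates is $\sum_Aw_A^0\bar r_A+O(\delta)$. Also, $|\hat g_A-\bar g_A|\le C\delta$ throughout the layer, and $|\bar r_A-\bar g_A|\le\kappa^2\mathcal M(r-g)(x)$ whenever $x\in A$. Lemma 3.3(ii) now bounds the conditional bias by
$$C\delta+\kappa^2\mathcal M(r-g)(x)+|r(x)-g(x)|.$$
By Jensen's inequality, the conditional variance is at most
$$\sum_{A:\,w_A>0}w_A\frac{\sigma^2}{N_A}\le\frac C{nv(x)}.$$
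This proves (3.4). □

# 4 Finding the order of the risk

It remains to find cheap plans. We describe one subdivision procedure, and apply it first to generic functions and then to arbitrary smooth ones.

## 4.1 A round of subdivision

Let $\ell(Q)$ be the longest side length of $Q$. Call a function $\phi$ *unsteady* on $Q$ if $\sup_Q|\phi|>2\inf_Q|\phi|$. In that case the mean value theorem gives

$$\sup_Q|\phi|\le2d\,\ell(Q)\max_i\sup_Q|\partial_i\phi|.\tag{4.1}$$

Call $Q$ *steep* if $\ell_j\inf_Q|\partial_jg|\ge\omega(Q)/2>0$ for some $j$. For any integer $s\ge2$, a steep box can be hollowed with $\tau=2^{-s}\ell_j$ and $H=2^{s+1}$. We call this *hollowing to depth $s$*.

If $Q$ is not steep and $\omega(Q)>0$, then $\partial_jg$ is unsteady for any $j$ with $\omega_j(Q)=\omega(Q)$. So, when the second derivatives of $g$ are bounded by $\Lambda$,

$$Q\text{ not steep}\ \Longrightarrow\ \omega(Q)\le2d\Lambda\,\ell(Q)^2.\tag{4.2}$$

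A *round of depth $s$* applied to $Q$ is the following procedure.

1. Stage $0$ consists of $Q$.
2. For $k=1,\dots,s$, put $t_k=2^{-k}\ell(Q)$. In each non-steep box of stage $k-1$, halve every side longer than $t_k$. The pieces form stage $k$.
3. Hollow every steep box of every stage to depth $s$.

The *outputs* of the round are the caps and the non-steep boxes of stage $s$. They are the only boxes still needing a plan. Each has volume at most $2^{-s}|Q|$.

## 4.2 Generic regression functions

For $S\subset\{1,\dots,d\}$, let $\nabla_S$ and $\nabla_S^2$ denote the gradient and Hessian in the coordinates of $S$. A point $x$ is *nondegenerate* for $r\in C^2([0,1]^d)$ if, for every nonempty $S$,
$$\nabla_Sr(x)\ne0\qquad\text{or}\qquad\det\nabla_S^2r(x)\ne0.$$

A rational box $Q$ is *cheap* for $r$ if there are a $C^2$-neighbourhood of $r$ and a constant $C$ such that $\Gamma_n(g,Q)\le e^{C\lambda_n}$ for all $g$ in the neighbourhood and all $n\ge3$. Let $\mathcal G$ be the set of functions for which the whole cube is cheap. It is open by definition. In this section, constants may depend on $r$.

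**Lemma 4.1.** *Every nondegenerate point has a neighbourhood in which all rational boxes are cheap.*

*Proof.* There are a neighbourhood $U$ of the point and a constant $\Lambda$ such that every $g$ close to $r$ in $C^2$ has the following two properties. Its first and second derivatives are bounded by $\Lambda$. For every nonempty $S$, and all $x,z\in U$ that differ only in coordinates of $S$,

$$|x-z|\le\Lambda\big(|\nabla_Sg(x)|+|\nabla_Sg(z)|\big).\tag{4.3}$$

Indeed, for each $S$, either $|\nabla_Sg|$ is bounded below on a small convex $U$, or $\nabla_S^2g$ stays close to a fixed invertible matrix there.

Apply a round to a box $Q\subset U$. At stage $k\ge1$, let $S$ be the set of directions that have been halved at least once. The sides in these directions have lengths in $(t_k/2,t_k]$, and the other sides are those of $Q$. By (4.2), $|\nabla_Sg|\le Ct_k$ on every non-steep box of this stage. By (4.3), the centres of these boxes are within $Ct_k$ of one another. So there are at most $C$ of them.

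A round therefore has at most $Cs$ outputs, and its hollowings cost at most $Cs2^{sd}$. Apply further rounds to the outputs. After $T\le1+C(\log n)/s$ generations, all remaining boxes have volume at most $1/(\Lambda^2n)$, and we can stop. The total cost is at most $(Cs)^{T+1}2^{sd}$. For $s=\lceil\lambda_n\rceil+1$, this is at most $e^{C\lambda_n}$. □

Degenerate points can persist under perturbation. The next lemma shows that they can generically be placed between caps, where they do no harm.

**Lemma 4.2.** *The set $\mathcal G$ contains every $C^2$ function without degenerate points. Moreover, for every $r\in C^2([0,1]^d)$, it contains*
$$r_{a,b}(x)=r(x)+\langle a,x\rangle+b|x|^2$$
*for almost every $(a,b)\in\mathbb R^{d+1}$. In particular, $\mathcal G$ is dense.*

*Proof.* A *rational $S$-flat* is a subset of the cube obtained by fixing the coordinates outside $S$ at rational values. We allow $S=\emptyset$, in which case the equation $\nabla_Sr=0$ holds vacuously. Consider the condition

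(R) *for every $S$, each point of a rational $S$-flat at which $\nabla_Sr=0$ is nondegenerate.*

**Step 1: (R) implies $r\in\mathcal G$.** Two rules follow from Definition 3.1.

- A box that can be cut into finitely many cheap boxes is cheap.
- A box is cheap if $\partial_jr$ has no zero on its closure and a pair of its $j$-caps is cheap.

For the second rule, note that a single value of $H$ satisfies (3.1) for all $g$ near $r$.

Let $F$ be a closed $|S|$-dimensional rational box in a rational $S$-flat. A *$\delta$-thickening* of $F$ is a $d$-dimensional rational box in the cube whose closure contains $F$, whose sides in $S$ are those of $F$, and whose other sides have length at most $\delta$. We prove by induction on $|S|$ that, for some $\delta(F)>0$, all $\delta(F)$-thickenings are cheap. For $S=\emptyset$, this follows from (R) and Lemma 4.1.

Let $S\neq\emptyset$. By (R) and Lemma 4.1, each point of $F$ has a neighbourhood of one of two kinds. In the first kind, all rational boxes are cheap. In the second, some $\partial_jr$ with $j\in S$ has no zero. By compactness, we can cut $F$ into finitely many rational boxes $F'$, and choose a rational $\delta>0$, so that the closed $\delta$-thickenings of each $F'$ lie in one such neighbourhood.

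For each $F'$ of the second kind, reduce $\delta$ until it is less than half the $j$-th side of $F'$, and less than the thresholds supplied by induction for the two $j$-faces of $F'$. In a $\delta$-thickening of $F'$, the $j$-caps of length $\delta$ are thickenings of these faces. They are therefore cheap, and the two rules complete the induction. Taking $F=[0,1]^d$ gives $r\in\mathcal G$.

**Step 2: almost every $r_{a,b}$ satisfies (R).** There are countably many rational flats, so fix one, say $F$, with directions $S$. The set of $(a,b)$ for which (R) fails on $F$ is closed. If $S=\emptyset$, then for almost every $(a,b)$ no partial derivative vanishes at the single point of $F$, and we are done.

Otherwise, let $Z_b$ be the set of $x\in F$ such that $\det(\nabla_T^2r(x)+2bI)=0$ for some nonempty $T\subset S$. Each $x$ belongs to $Z_b$ for only finitely many $b$. By Fubini's theorem, $Z_b$ is null in $F$ for almost every $b$. Fix such a $b$.

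The map $\Phi(x)=-\nabla_Sr(x)-2bx_S$ from $F$ to $\mathbb R^S$ is Lipschitz, so $\Phi(Z_b)$ is null. If $a_S\notin\Phi(Z_b)$, all zeros of $\nabla_Sr_{a,b}$ on $F$ lie outside $Z_b$. They are then isolated, and hence finite in number. For almost every choice of the remaining coordinates of $a$, no $\partial_jr_{a,b}$ with $j\notin S$ vanishes at these points. All of them are then nondegenerate. □

For example, $\mathcal G$ contains every $C^2$ function whose first partial derivatives have no zeros, and every $C^2$ function with a definite Hessian. It also contains every additive function $\sum_jr_j(x_j)$ of class $C^2$ for which $r_j'$ and $r_j''$ have no common zero.

**Theorem 4.3.** *Let $\beta>2$, and let $\tilde r_n$ be any estimator based on $\mathcal D'$. There is an honest KeRF, constructed from $\tilde r_n$, $\mathcal D''$ and $\beta,L,\kappa$, with the following property. For every $r\in\mathcal G\cap\mathcal H(\beta,L)$ there is a constant $C_r$ such that, under (A1) and for all $n\ge3$,*
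$$\mathbb E\|r_n-r\|^2\le C_r\,\mathbb E\|\tilde r_n-r\|^2+\frac{\exp\big(C_r\sqrt{\log n\,\log\log n}\big)}n.$$

*Proof.* The ball $\mathcal H(\beta,L)$ is convex. By the Arzelà–Ascoli theorem it is compact in $C^2$. Let $g$ be the $L^2$-projection of $\tilde r_n$ onto it, so that $\|g-r\|\le\|\tilde r_n-r\|$.

By compactness, the $L^2$ and $C^2$ topologies agree on the ball. Since $r\in\mathcal G$, there is $\eta>0$ such that $\|g-r\|\le\eta$ implies $\Gamma_n(g)\le e^{C\lambda_n}$. Hence, in all cases,
$$\min\Big\{1,\frac{\Gamma_n(g)(\log n)^d}n\Big\}\le\frac{\|g-r\|^2}{\eta^2}+\frac{e^{C\lambda_n}(\log n)^d}n.$$
Now apply Theorem 3.4 and take expectations. □

The remainder is negligible compared with $n^{-a}$ for every $a<1$. For instance, take Gaussian noise and a minimax estimator $\tilde r_n$ (Stone, 1982; Yang & Barron, 1999). Then a KeRF has risk $O(n^{-2\beta/(2\beta+d)})$ at each $r\in\mathcal G\cap\mathcal H(\beta,L)$, however large $\beta$ is. With an estimator designed for additive models, it has risk $O(n^{-2\beta/(2\beta+1)})$ at each additive $r$ in this set. This last exponent does not depend on $d$.

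## 4.3 The worst case over a Hölder ball

Put $\gamma=(d-1)/(d+4)$. We use two consequences of Markov's inequality for polynomials of bounded degree on the unit cube. Their derivatives are bounded by a constant times their supremum norm. Also, their absolute value is at least half its supremum on a fixed fraction of the cube.

**Lemma 4.4.** *If $g$ is a polynomial of degree at most $p$ on a rational box $Q$, then for every $\varepsilon>0$,*
$$\Gamma_n(g,Q)\le C_{p,d,\varepsilon}\,(1+W(Q))^{\gamma+\varepsilon}.$$

*Proof.* We first show that a nonzero polynomial $\phi$ of degree at most $p$ is unsteady on at most $Ct^{1-d}$ cubes of a grid of mesh $t$ in the unit cube. By (4.1), on a fixed fraction of any such cube we have $|\phi|\le4dt|\partial_i\phi|$ for some $i$. On almost every line in direction $i$, the restriction of $\phi$ is nonzero, and $\phi'(u)/\phi(u)=\sum_l(u-z_l)^{-1}$, where the $z_l$ are its complex roots. The inequality therefore places $u$ within $4dpt$ of a root. The set where it holds has volume at most $Ct$, which proves the count.

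Suppose that $W(Q)>1$. Rescale each coordinate so that $Q$ becomes the unit cube, and apply a round of depth $s$. Rescaling does not change $\omega$ or steepness, and we continue to compute $W$ with the original volumes.

The second derivatives are now bounded by $C\omega(Q)$. By the count above, stage $k$ has at most $C2^{k(d-1)}$ boxes. By (4.2) applied to their parents, each satisfies
$$\omega\le C4^{-k}\omega(Q),\qquad W\le C2^{-k(d+4)}W(Q).$$
Put $\alpha=\gamma+\varepsilon$. The sum of $W^\alpha$ over stage $k$ is at most $C2^{-k\varepsilon}W(Q)^\alpha$. Passing to a cap multiplies $W$ by at most $2^{-s}$. Thus
$$\sum_{\text{outputs }P}W(P)^\alpha\le C(s+2)2^{-s\varepsilon}W(Q)^\alpha\le\tfrac12W(Q)^\alpha$$
for a fixed, sufficiently large $s$.

Repeat this on every output with $W>1$, and stop on the others. The sum of $W^\alpha$ over all generations is at most $2W(Q)^\alpha$, so at most that many rounds take place. Each has bounded cost and a bounded number of outputs. □

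**Lemma 4.5.** *Let $\beta>2$ satisfy $2\gamma(\beta-2)\le1$, and let $g_0\in\mathcal H(\beta,L)$. Put $h=1/\lceil n^{1/(2\beta+d)}\rceil$. On each cube of the grid of mesh $h$, let $g$ be the Taylor polynomial of $g_0$ of degree $\lceil\beta\rceil-1$ at the centre. Then, for every $\varepsilon>0$,*
$$\Gamma_n(g)\le C_\varepsilon n^\varepsilon h^{-d}.$$

*Proof.* For a grid cube $Q$, define $R_Q$ by
$$R_Qh^\beta=\max\{\omega_j(Q):\partial_jg\text{ is unsteady on }Q\},$$
with $R_Q=0$ if there is no such $j$. Note that $R_Q^2\le Cn$.

**The cost of one cube.** A sub-box $P\subset Q$ with $\omega(P)>R_Qh^\beta$ is steep, because the partial derivative attaining $\omega(P)$ cannot be unsteady on $Q$. Hollow repeatedly to depth $s$, until each remaining box has $\omega\le R_Qh^\beta$ or $W\le1$.

Each generation at most doubles the number of boxes and divides their volumes by $2^s$. For a large fixed $s$, this costs at most $Cn^\varepsilon$ and leaves at most $Cn^\varepsilon$ boxes. They satisfy $W\le\max(1,R_Q^2)$, since $nh^{2\beta+d}\le1$. Lemma 4.4 gives

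$$\Gamma_n(g,Q)\le Cn^{2\varepsilon}(1+R_Q)^{2\gamma}.\tag{4.4}$$

**The number of expensive cubes.** We claim that, for $R$ above a constant,

$$\#\{Q:R\le R_Q<2R\}\le Ch^{-d}R^{-1/(\beta-2)}.\tag{4.5}$$

For such a cube, (4.1) gives indices $i,j$ such that $|\partial_jg|\le2Rh^{\beta-1}$ throughout $Q$, and $|\partial_{ij}g|\ge Rh^{\beta-2}/(4d)$ on a fixed fraction of $Q$. The Taylor errors in these two derivatives are $O(h^{\beta-1})$ and $O(h^{\beta-2})$. So a fixed fraction of $Q$ lies in
$$Z_{ij}=\{|\partial_{ij}g_0|\ge a,\ |\partial_jg_0|\le24dah\},\qquad a=Rh^{\beta-2}/(8d).$$

This set is empty unless $a\le L$. Divide a line in direction $i$ into at most $Ca^{-1/(\beta-2)}$ intervals, on each of which $\partial_{ij}g_0$ is within $a/4$ of a polynomial $\psi$ of bounded degree. In each interval, the set $\{|\psi|\ge3a/4\}$ has a bounded number of components and contains all points of $Z_{ij}$.

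On each component, $\partial_jg_0$ is monotone, with slope at least $a/2$ in absolute value. The component therefore meets $Z_{ij}$ in length at most $96dh$. By Fubini's theorem,
$$|Z_{ij}|\le Cha^{-1/(\beta-2)}\le CR^{-1/(\beta-2)}.$$
This proves (4.5).

Finally, sum (4.4) over the $O(\log n)$ dyadic ranges of $R_Q$, using (4.5) and $2\gamma\le1/(\beta-2)$. The total is at most $Cn^{2\varepsilon}h^{-d}\log n$. Since $\varepsilon$ was arbitrary, the lemma follows. □

**Theorem 4.6.** *Let $\beta>2$, and let $\mathcal P$ be the set of distributions satisfying (A1) with $r\in\mathcal H(\beta,L)$. Put*
$$\rho=\min\Big\{\frac{2\beta}{2\beta+d},\ \frac5{d+4}\Big\}.$$
*For every $\varepsilon>0$ and all sufficiently large $n$,*
$$c\,n^{-\rho}\le\inf_{\text{honest KeRF}}\ \sup_{\mathcal P}\ \mathbb E\|r_n-r\|^2\le C_\varepsilon n^{-\rho+\varepsilon}.$$

*Proof.* **Upper bound.** The condition $2\gamma(\beta-2)\le1$ is equivalent to $\beta\le\beta^*=5d/(2d-2)$, where $\beta^*=\infty$ if $d=1$. It is also equivalent to $\rho=2\beta/(2\beta+d)$. A ball of smoothness above $\beta^*$ lies in a ball of smoothness $\beta^*$, so we may assume that $\beta\le\beta^*$.

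Least squares over a linear space of dimension $D$, truncated at $\pm L$, has $L^2(\mu)$ risk at most $CD(\log n)/n$ plus eight times the squared approximation error (Györfi, Kohler, Krzyżak, & Walk, 2002, Theorem 11.3). Apply this to $\mathcal D'$, with piecewise polynomials on the grid of Lemma 4.5. Project the result onto $\mathcal H(\beta,L)$ to obtain $g_0$, and form $g$ as in that lemma.

Then $g$ is a pilot, after enlarging $L$ by a constant factor, and $\mathbb E\|g-r\|^2\le Cn^{-\rho}\log n$. Since $h^{-d}/n\le Cn^{-\rho}$, Theorem 3.4 and Lemma 4.5 give the upper bound.

**Lower bound.** Take uniform covariates and independent $\mathcal N(0,\sigma^2)$ noise. The lower bound $cn^{-2\beta/(2\beta+d)}$ holds for all estimators (Stone, 1982). For the other exponent, let
$$\xi(x)=x_1+\dots+x_d-d/2,\qquad r=c_0(1+\xi^2),\qquad\delta=n^{-1/(d+4)},$$
where $c_0>0$ is small enough that $r\in\mathcal H(\beta,L)$. Let $E=\{|\xi|\le2\delta\}$.

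Boxes and their intersections with $E$ form a class of bounded VC dimension. By the relative deviation inequalities (Boucheron, Bousquet, & Lugosi, 2005, Theorem 5.1), with probability at least $3/4$ every set $B$ in this class satisfies
$$\tfrac12n|B|-C\log n\le N_B\le2n|B|+C\log n.$$
Call a box $A$ *large* if $|A|\ge C_1(\log n)/n$ and $\ell(A)\ge C_1\delta$. We have $|A\cap E|\le4\delta|A|/\ell(A)$. So, for a suitable $C_1$, on this event at most a quarter of the observations in any large box lie in $E$.

Fix $x$ with $|\xi(x)|\le\delta$. Every box that contains $x$ and is not large lies in
$$V_x=\{z:|z-x|_\infty\le C_1\delta\}\ \cup\ \Big\{z:\prod_j|z_j-x_j|\le C_1\frac{\log n}n\Big\}.$$
The second set is a hyperbolic cross, of the kind used by Lin and Jeon (2006). Its volume within the cube is at most $C(\log n)^d/n$. Hence $\mathbb EN_{V_x}\le C\delta^{-4}$. With probability at least $1/2$, both the previous event and $N_{V_x}\le C\delta^{-4}$ hold. Condition on such covariates and on $\mathcal D',\mathcal D''$.

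If the denominator in (1.1) vanishes, the squared error at $x$ is at least $c_0^2$. Otherwise $r_n(x)=\sum_iq_iY_i$, where the probability vector $q$ is a mixture of uniform distributions on the observations in boxes containing $x$. There are two cases.

- If $\sum_iq_i\xi(X_i)^2>2\delta^2$, the squared bias is at least $c_0^2\delta^4$.
- Otherwise, $q$ gives mass at least $1/2$ to $E$. Large boxes account for at most $1/4$ of mass in $E$, so $q$ gives mass at least $1/4$ to $V_x$. The variance is then $\sigma^2\sum_iq_i^2\ge\sigma^2/(16N_{V_x})\ge c\delta^4$.

Thus the risk at $x$ is at least $c\delta^4$. The set $\{|\xi|\le\delta\}$ has volume at least $c\delta$. The integrated risk is therefore at least $c\delta^5=cn^{-5/(d+4)}$. □

So, for $\beta>2$, an honest KeRF attains the minimax exponent uniformly exactly when $d=1$ or $\beta\le5d/(2d-2)$. The second lower bound uses one fixed quadratic function and holds even if that function is known. For $d\ge2$, the restriction to $\mathcal G$ in Theorem 4.3 therefore cannot be dropped.

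# 5 Conclusion and Future work

Under (A1), and for smoothness above two, the distribution of the splits alone can carry a KeRF beyond second order. At a generic regression function it can reproduce any polynomial rate slower than $1/n$ that another estimator attains. Over a whole Hölder ball, the best exponent is $\min\{2\beta/(2\beta+d),5/(d+4)\}$. The obstruction is an extremum along a hyperplane oblique to the axes.

These results describe what the class of estimates can achieve, and the construction is not offered as a practical algorithm. Outside Chapter 2 it relies on a pilot. Its histograms have many tiny cells and very unequal probabilities, and we have not tracked how the constants grow with $d$.

The following questions remain open:

- whether the factor $e^{C_r\lambda_n}$ in Theorem 4.3 can be replaced by a power of $\log n$;
- which rates remain possible when every cell must contain an observation;
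- whether a greedy splitting rule can obtain part of the gain without a pilot.
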